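# A short complexity proof for stochastic compositional optimization under heavy-tailed noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Han, Wang, Xu and Zhang proved four sample complexity theorems for the normalized methods NSCG-M and NSCG-S, under noise with a bounded $p$th moment, $p\in(1,2]$. We give a short, self-contained proof of all four, for the same algorithms, assumptions and parameters. The main observation is that clipping the outer gradient estimate does not change a normalized compositional step. The analysis may therefore treat that estimate as bounded, and no product of heavy-tailed errors appears. A single moment recursion then controls every estimator in both methods. The proof also shows that the Jacobian projection in NSCG-S can be omitted.

**Keywords:** Heavy-tailed noise, stochastic compositional optimization, normalization, variance reduction, sample complexity

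## 1 Introduction

The subject of this note is the stochastic compositional optimization (SCO) problem

$$\min_{x\in\mathbb R^d}\ \Psi(x):=F(G(x)),\qquad F(y)=\mathbb E[f(y;\xi)],\quad G(x)=\mathbb E[g(x;\phi)], \tag{P}$$

where $F:\mathbb R^q\to\mathbb R$ and $G:\mathbb R^d\to\mathbb R^q$ are smooth and need not be convex. An algorithm sees only samples of $g$, $\nabla g$ and $\nabla f$. Their errors have bounded $p$th moments for some $p\in(1,2]$, and may have infinite variance. Policy evaluation with heavy-tailed rewards is one motivation for this model [5].

### 1.1 Related work

The closest work is that of Han, Wang, Xu and Zhang [5]. They introduced the normalized stochastic compositional gradient (NSCG) methods studied here and obtained the rates in Table 1. Their analysis has seven lemmas, three of them quoted from elsewhere, and treats the mini-batch and SPIDER estimators separately. It is the only earlier proof of these theorems that we know of.

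For $p=2$, the SPIDER estimator is due to Fang et al. [4]. Zhang and Xiao [12] stated its error bound for a general mapping and applied it level by level. Our Lemma 3 follows that plan with $p$th moments. Jiang et al. [8] projected Jacobian estimates to keep their products bounded, and [9] analyzes a normalized momentum method for multi-level problems with finite variance.

For heavy tails, Hübler et al. [6] analyzed single-level normalized SGD and related normalization to clipping of the whole gradient. Chayti and Fakhouri [1] studied a compositional Frank–Wolfe method without clipping, for a deterministic convex outer function and a compact domain.

Two of our ingredients are standard, and we include their proofs. The descent inequality for a normalized step is that of Cutkosky and Mehta [3]. Lemma 2 is the one-step form of the von Bahr–Esseen inequality [11], proved by the classical combination of a Clarkson-type inequality with Jensen's inequality (cf. [2, 10]). A close variant appears in [7, Lemma 1].

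### 1.2 Challenges

Two points account for much of the length of the earlier proof.

- The gradient estimate is a product of two noisy factors, so its error contains a product of two errors. For $p<2$, the moment bounds alone do not make such a product integrable. In [5] it is controlled by independence for NSCG-M and by a projection of the Jacobian for NSCG-S.
- Errors accumulate both within a batch and across iterations. In [5] these two sums are handled by different inequalities.

### 1.3 Contributions

Lemma 1 removes the first difficulty deterministically, by rescaling one factor in a way that leaves the iterates unchanged. This is the step for which we know no precedent in SCO. Lemma 3 handles the second by adding one sample at a time. Each theorem then follows by substituting its parameters.

The argument also gives slightly more than [5]. NSCG-S keeps its rates without the projection, and the error bound for NSCG-M contains no product of noise levels.

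**Table 1.** The results proved here, numbered as in [5].

| Method | Assumptions | Samples, known $p$ | Samples, unknown $p$ |
|---|---|---|---|
| NSCG-M | 1–3 | $\mathcal O(\epsilon^{-\frac{3p-2}{p-1}})$ (Theorem 1) | $\mathcal O(\epsilon^{-\frac{2p}{p-1}})$ (Theorem 2) |
| NSCG-S | 1–4 | $\mathcal O(\epsilon^{-\frac{2p-1}{p-1}})$ (Theorem 3) | $\mathcal O(\epsilon^{-\frac{3p}{2p-2}})$ (Theorem 4) |

### 1.4 Notations and organization

For vectors, both $\|\cdot\|$ and $|\cdot|$ denote the Euclidean norm. For $A\in\mathbb R^{q\times d}$, $\|A\|$ is the operator norm and $|A|$ is the Frobenius norm. Thus $\|A\|\le|A|\le\kappa\|A\|$ with $\kappa=\sqrt{\min\{d,q\}}$. We write

$$\|X\|_p=(\mathbb E|X|^p)^{1/p},\qquad \theta=\frac{p-1}{p}\in\Big(0,\frac12\Big].$$

Constants in $\mathcal O(\cdot)$ do not depend on the horizon $T$ or the accuracy $\epsilon$.

Section 2 lists the assumptions, Section 3 proves the descent bound, and Section 4 proves the four theorems. Section 5 concludes.

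## 2 Preliminaries

We work under the assumptions of [5]. All Lipschitz and moment constants are positive.

**Assumption 1.** *$\Psi^*:=\inf_x\Psi(x)>-\infty$.*

**Assumption 2.** *The maps $F,\nabla F,G,\nabla G$ are Lipschitz with constants $\ell_F,L_F,\ell_G,L_G$, respectively.*

**Assumption 3.** *All samples are drawn independently. For all $x,y$, the estimates $g(x;\phi)$, $\nabla g(x;\phi)$, $\nabla f(y;\xi)$ have means $G(x)$, $\nabla G(x)$, $\nabla F(y)$, and*

$$\mathbb E\|g(x;\phi)-G(x)\|^p\le V_g^p,\quad \mathbb E\|\nabla g(x;\phi)-\nabla G(x)\|^p\le V_J^p,\quad \mathbb E\|\nabla f(y;\xi)-\nabla F(y)\|^p\le V_f^p.$$

Assumption 2 gives $\|\nabla F\|\le\ell_F$ and $\|\nabla G\|\le\ell_G$. Changing one factor at a time in $\nabla\Psi(x)=\nabla G(x)^\top\nabla F(G(x))$ shows that $\nabla\Psi$ is Lipschitz with constant $L=\ell_G^2L_F+\ell_FL_G$.

A random point $x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla\Psi(x)\|\le\epsilon$. For the initial point $x_0$ we put $\Delta=\Psi(x_0)-\Psi^*$. We assume $\Delta>0$, since otherwise $x_0$ is a minimizer.

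## 3 The normalized framework

Both methods of [5] have the following form.

> **Algorithm 1.** Given $x_0$, a step size $\alpha>0$ and a number of steps $K$, do the following for $k=0,\dots,K-1$.
>
> 1. Form estimates $y_k$ of $G(x_k)$, $J_k$ of $\nabla G(x_k)$, and $w_k$ of $\nabla F(y_k)$.
> 2. Set $x_{k+1}=x_k-\alpha u_k$, where $u_k=J_k^\top w_k/\|J_k^\top w_k\|$, and $u_k=0$ if $J_k^\top w_k=0$.

Define

$$\Gamma=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\Psi(x_k)\|.$$

If $\Gamma\le\epsilon$, a uniformly chosen iterate is $\epsilon$-stationary.

Let $\bar w_k$ be the projection of $w_k$ onto the ball $\{w:\|w\|\le\ell_F\}$. This vector is used only in the analysis.

**Lemma 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$\Gamma\le\frac{\Delta}{\alpha K}+\frac{\alpha L}{2}+2\max_{k<K}\mathbb E[r_k],$$

*where*

$$r_k=\ell_GL_F\|y_k-G(x_k)\|+\|(J_k-\nabla G(x_k))^\top\bar w_k\|+\ell_G\|w_k-\nabla F(y_k)\|.$$

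*Proof.* Put $v_k=J_k^\top\bar w_k$. Then

$$v_k-\nabla\Psi(x_k)=(J_k-\nabla G(x_k))^\top\bar w_k+\nabla G(x_k)^\top\big(\bar w_k-\nabla F(G(x_k))\big).$$

The ball contains $\nabla F(G(x_k))$ and projection is non-expansive, so

$$\|\bar w_k-\nabla F(G(x_k))\|\le\|w_k-\nabla F(G(x_k))\|\le\|w_k-\nabla F(y_k)\|+L_F\|y_k-G(x_k)\|.$$

Hence $\|v_k-\nabla\Psi(x_k)\|\le r_k$.

Since $\bar w_k$ is a positive multiple of $w_k$, we have $\langle v_k,u_k\rangle=\|v_k\|$. Together with $\|u_k\|\le1$, this gives

$$\langle\nabla\Psi(x_k),u_k\rangle\ge\|v_k\|-r_k\ge\|\nabla\Psi(x_k)\|-2r_k.$$

By $L$-smoothness,

$$\Psi(x_{k+1})\le\Psi(x_k)-\alpha\|\nabla\Psi(x_k)\|+2\alpha r_k+\frac{\alpha^2L}{2}.$$

Sum over $k$, use $\Psi(x_K)\ge\Psi^*$, divide by $\alpha K$, and take expectations. □

## 4 Variance-reduced NSCG methods

All the estimators are instances of one construction. Let $h(z;\zeta)$ be a random vector or matrix with mean $H(z)$, and let $z_0,z_1,\dots$ be random query points. Given a period $\tau\ge1$, batch sizes $B,S$ and a map $\Pi$, set

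$$m_k=\begin{cases}\dfrac1B\displaystyle\sum_{j=1}^Bh(z_k;\zeta_k^j),&\tau\mid k,\\[3ex] \Pi\Big[m_{k-1}+\dfrac1S\displaystyle\sum_{j=1}^S\big(h(z_k;\zeta_k^j)-h(z_{k-1};\zeta_k^j)\big)\Big],&\tau\nmid k.\end{cases}\tag{1}$$

The batch $(\zeta_k^j)_j$ consists of i.i.d. copies of $\zeta$, independent of $z_0,\dots,z_k$ and the earlier batches. The map $\Pi$ is the projection in the norm $|\cdot|$ onto a closed convex set containing all values of $H$. It is the identity unless stated otherwise.

Two lemmas bound the error of (1).

**Lemma 2.** *If $\|U\|_p,\|X\|_p<\infty$ and $\mathbb E[X\mid U]=0$, then*

$$\mathbb E|U+X|^p\le\mathbb E|U|^p+2\,\mathbb E|X|^p.$$

*Proof.* The function $t\mapsto t^{p/2}$ is concave and subadditive on $[0,\infty)$. The parallelogram law therefore gives

$$|U+X|^p+|U-X|^p\le2\big(|U|^2+|X|^2\big)^{p/2}\le2|U|^p+2|X|^p.$$

Take expectations and use $\mathbb E|U-X|^p\ge\mathbb E|U|^p$, which is the conditional Jensen inequality. □

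**Lemma 3.** *Suppose that $\|h(z;\zeta)-H(z)\|_p\le V$ for every $z$.*

*(a) If $\tau\mid k$, then $\mathbb E|m_k-H(z_k)|\le2VB^{-\theta}$.*

*(b) Suppose also that $\|h(z;\zeta)-h(z';\zeta)\|_p\le\Lambda|z-z'|$ for all $z,z'$, and that $\|z_k-z_{k-1}\|_p\le\delta$ whenever $\tau\nmid k$. Then, for every $k$,*

$$\mathbb E|m_k-H(z_k)|\le2VB^{-\theta}+4\Lambda\delta\,\tau^{1/p}S^{-\theta}.$$

*Proof.* Let $e_k=m_k-H(z_k)$. Each summand below has mean zero given $z_0,\dots,z_k$ and the preceding samples, so Lemma 2 lets us add the summands one at a time.

If $\tau\mid k$, then $e_k=\sum_{j=1}^B(h(z_k;\zeta_k^j)-H(z_k))/B$. Hence

$$\mathbb E|e_k|^p\le2B(V/B)^p.\tag{2}$$

Since $\mathbb E|e_k|\le\|e_k\|_p$, this proves (a).

If $\tau\nmid k$, put $D_j=h(z_k;\zeta_k^j)-h(z_{k-1};\zeta_k^j)$. Its conditional mean is $\bar D=H(z_k)-H(z_{k-1})$. Conditioning on the query points gives $\|\bar D\|_p\le\|D_j\|_p\le\Lambda\delta$. The map $\Pi$ is non-expansive and fixes $H(z_k)$, so

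$$\mathbb E|e_k|^p\le\mathbb E\Big|e_{k-1}+\sum_{j=1}^S\frac{D_j-\bar D}{S}\Big|^p\le\mathbb E|e_{k-1}|^p+2S\Big(\frac{2\Lambda\delta}{S}\Big)^p.$$

Iterating back to the last multiple of $\tau$ and using (2), we obtain for every $k$

$$\mathbb E|e_k|^p\le2V^pB^{1-p}+2\tau(2\Lambda\delta)^pS^{1-p}.$$

Taking $p$th roots proves (b). □

The estimates in Algorithm 1 are the following instances of (1). Instance $i$ has its own samples and batch sizes $B_i,S_i$.

| $i$ | $m_k$ | $h$ | $H$ | $z_k$ |
|---|---|---|---|---|
| 1 | $y_k$ | $g$ | $G$ | $x_k$ |
| 2 | $J_k$ | $\nabla g$ | $\nabla G$ | $x_k$ |
| 3 | $w_k$ | $\nabla f$ | $\nabla F$ | $y_k$ |

A run of $T$ periods has $K=\tau T$ steps and draws

$$N=T\sum_{i=1}^3\big(B_i+(\tau-1)S_i\big)$$

samples, each evaluated at no more than two points.

### 4.1 The NSCG-M method

NSCG-M is the case $\tau=1$, in which every estimate is a fresh mini-batch average. Lemma 3(a) bounds the first and third terms of $r_k$ directly.

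For the middle term, note that the Jacobian batch at step $k$ is not used in computing $(x_k,\bar w_k)$. We may therefore apply Lemma 3(a) with $z_k=(x_k,\bar w_k)$ and the vector oracle $h((x,w);\phi)=\nabla g(x;\phi)^\top w$, defined for $\|w\|\le\ell_F$. For this oracle $m_k=J_k^\top\bar w_k$ and $V=\ell_FV_J$. Lemma 1 now gives

$$\Gamma\le\frac{\Delta}{\alpha T}+\frac{\alpha L}{2}+4\Big(\ell_GL_FV_g\,B_1^{-\theta}+\ell_FV_J\,B_2^{-\theta}+\ell_GV_f\,B_3^{-\theta}\Big).\tag{3}$$

To state the parameters of [5], put

$$a_1=\ell_GL_FV_g,\qquad a_2=\ell_FV_J,\qquad a_3=(V_J+\ell_G)V_f.$$

With $\alpha=\sqrt{\Delta/(LT)}$, inequality (3) implies

$$\Gamma\le\frac32\sqrt{\frac{\Delta L}{T}}+4\sum_{i=1}^3a_iB_i^{-\theta}.\tag{4}$$

**Theorem 1 (known $p$).** *Let Assumptions 1–3 hold. Run NSCG-M with $\alpha=\sqrt{\Delta/(LT)}$ and $B_i=\lceil(b_iT)^{\frac p{2p-2}}\rceil$, where $(b_1,b_2,b_3)=(16a_1^2,16a_2^2,64a_3^2)/(\Delta L)$. Then*

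$$\Gamma\le4\sqrt{\Delta L/T},$$

*and $\mathcal O(\epsilon^{-\frac{3p-2}{p-1}})$ samples suffice to find an $\epsilon$-stationary point.*

*Proof.* We have $B_i^{-\theta}\le(b_iT)^{-1/2}$, so (4) gives $\Gamma\le(\frac32+1+1+\frac12)\sqrt{\Delta L/T}$. For $T=\lceil16\Delta L/\epsilon^2\rceil$, the sample count is $N=\mathcal O(T^{\frac{3p-2}{2p-2}})=\mathcal O(\epsilon^{-\frac{3p-2}{p-1}})$. □

**Theorem 2 (unknown $p$).** *Let Assumptions 1–3 hold. Run NSCG-M with $\alpha=\sqrt{\Delta/(LT)}$ and $B_i=\lceil a_i^2T\rceil$. Then*

$$\Gamma\le\frac32\sqrt{\frac{\Delta L}{T}}+4\,T^{-\frac{p-1}p}\sum_{i=1}^3a_i^{\frac{2-p}p}=\mathcal O\big(T^{-\frac{p-1}p}\big),$$

*and $\mathcal O(\epsilon^{-\frac{2p}{p-1}})$ samples suffice to find an $\epsilon$-stationary point.*

*Proof.* In (4), use $a_iB_i^{-\theta}\le a_i^{1-2\theta}T^{-\theta}$, where $1-2\theta=(2-p)/p$ and $\theta\le\frac12$. Thus $T=\mathcal O(\epsilon^{-\frac p{p-1}})$ suffices, and $N=\mathcal O(T^2)$. □

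### 4.2 The NSCG-S method

NSCG-S uses a general period $\tau$. The iterate $x_{t,j}$ of [5] is our $x_{(t-1)\tau+j}$.

For the Jacobian, NSCG-S takes $\Pi$ to be the non-expansive projection $\Pi_R$ onto $\{A:\|A\|\le R\}$, with $R\ge\ell_G$ as in [5, Lemma 7]. We read $\Pi_R$ as the Euclidean projection. It truncates the singular values at $R$, so it also returns a nearest point in the operator norm. The ball contains every $\nabla G(x)$, as (1) requires. Everything below also holds when $\Pi$ is the identity.

The additional hypothesis of [5] is the following.

**Assumption 4.** *For all $x,x'\in\mathbb R^d$ and $y,y'\in\mathbb R^q$,*

$$\begin{aligned}\mathbb E\|g(x;\phi)-g(x';\phi)\|^p&\le\ell_g^p\|x-x'\|^p,\\ \mathbb E\|\nabla g(x;\phi)-\nabla g(x';\phi)\|^p&\le L_g^p\|x-x'\|^p,\\ \mathbb E\|\nabla f(y;\xi)-\nabla f(y';\xi)\|^p&\le L_f^p\|y-y'\|^p.\end{aligned}$$

Normalization gives $\|x_k-x_{k-1}\|\le\alpha$. When $\tau\nmid k$, the increment $y_k-y_{k-1}$ is an average of differences $g(x_k;\phi)-g(x_{k-1};\phi)$ with fresh samples. Minkowski's inequality then gives $\|y_k-y_{k-1}\|_p\le\ell_g\alpha$.

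Lemma 3(b) therefore applies with the constants below. The last column is the weight of each error in $r_k$, where the second row uses $\|\bar w_k\|\le\ell_F$.

| $i$ | $V_i$ | $\Lambda_i$ | $\delta_i$ | $c_i$ |
|---|---|---|---|---|
| 1 | $V_g$ | $\ell_g$ | $\alpha$ | $\ell_GL_F$ |
| 2 | $\kappa V_J$ | $\kappa L_g$ | $\alpha$ | $\ell_F$ |
| 3 | $V_f$ | $L_f$ | $\ell_g\alpha$ | $\ell_G$ |

Lemma 1 yields

$$\Gamma\le\frac{\Delta}{\alpha\tau T}+\frac{\alpha L}{2}+\sum_{i=1}^3c_i\Big(4V_iB_i^{-\theta}+8\Lambda_i\delta_i\,\tau^{1/p}S_i^{-\theta}\Big).\tag{5}$$

If $\tau=T$ and $\alpha=c/T$ for a constant $c>0$, then $\delta_i\tau^{1/p}=\mathcal O(T^{-\theta})$, so

$$\Gamma=\mathcal O\Big(T^{-1}+\sum_{i=1}^3\big(B_i^{-\theta}+(TS_i)^{-\theta}\big)\Big).\tag{6}$$

In the next two theorems, $c,b_i,s_i$ are arbitrary positive constants independent of $T$. Theorems 3 and 4 of [5] are the cases $c=2/(L+2)$ and $c=1$, respectively, with particular values of $b_i$ and $s_i$.

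**Theorem 3 (known $p$).** *Let Assumptions 1–4 hold. Run NSCG-S, with or without the projection, using*

$$\tau=T,\qquad\alpha=c/T,\qquad B_i=\big\lceil(b_iT)^{\frac p{p-1}}\big\rceil,\qquad S_i=\big\lceil(s_iT^{1/p})^{\frac p{p-1}}\big\rceil.$$

*Then $\Gamma=\mathcal O(T^{-1})$, and $\mathcal O(\epsilon^{-\frac{2p-1}{p-1}})$ samples suffice to find an $\epsilon$-stationary point.*

*Proof.* Both $B_i$ and $TS_i$ are $\Theta(T^{1/\theta})$, so (6) gives $\Gamma=\mathcal O(T^{-1})$. Thus $T=\mathcal O(\epsilon^{-1})$ suffices, and $N=\mathcal O(T^{1+1/\theta})=\mathcal O(T^{\frac{2p-1}{p-1}})$. □

**Theorem 4 (unknown $p$).** *Let Assumptions 1–4 hold. Run NSCG-S, with or without the projection, using*

$$\tau=T,\qquad\alpha=c/T,\qquad B_i=\lceil(b_iT)^2\rceil,\qquad S_i=\lceil s_iT\rceil.$$

*Then $\Gamma=\mathcal O(T^{-\frac{2p-2}p})$, and $\mathcal O(\epsilon^{-\frac{3p}{2p-2}})$ samples suffice to find an $\epsilon$-stationary point.*

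*Proof.* Both $B_i$ and $TS_i$ are $\Theta(T^2)$. Since $2\theta\le1$, (6) gives $\Gamma=\mathcal O(T^{-2\theta})$. Thus $T=\mathcal O(\epsilon^{-\frac p{2p-2}})$ suffices, and $N=\mathcal O(T^3)$. □

**Remark 1 (matrix norms).** The bounds in Theorems 1 and 2 do not depend on the dimension. The constants in Theorems 3 and 4 contain $\kappa$, which may be replaced by $1$ if the Jacobian moment bounds are assumed in the Frobenius norm.

The proof in [5] applies Euclidean moment inequalities to Jacobians, so it needs the same conversion. Indeed, Lemma 3(a) has no dimension-free version in the operator norm. For fixed $B$, the average of $B$ independent $n\times n$ diagonal matrices of independent random signs has norm $1$ with probability tending to $1$ as $n\to\infty$.

## 5 Conclusions

A normalized compositional step depends only on the direction of the outer gradient estimate. Clipping that estimate in the analysis makes the descent bound linear in the three estimation errors, and one moment recursion bounds all of them. This proves the four theorems of [5] and shows that NSCG-S attains the same rates without projecting its Jacobian estimate.
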